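# Karcher mean smoothing of diffusion tensors without swelling or bias, on compact ranges at small noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diffusion tensor images are often denoised by weighted Karcher means. The Euclidean mean can have a larger determinant than every tensor it averages, which is called swelling. The log-Euclidean and affine-invariant means never swell, but tend to be more biased under sensor noise. We ask whether swelling is the price of low bias. Fix a gradient design, a $b$-value, a compact set of tensors and a regular voxelwise estimator. For every sufficiently small Rician noise level $\sigma$, we construct a complete, nonpositively curved metric whose means never swell and under which the estimator is exactly unbiased on that set. The metric depends on $\sigma$ and on the other fixed data. For the linear regression estimator we also construct a metric, independent of $\sigma$ and with bias $O(\sigma^4)$ on that set, whose means have determinants between the smallest and the largest input determinant. We then identify two costs of removing the $\sigma^2$ bias of the linear or nonlinear regression estimator without swelling. First, on sufficiently large sets of tensors the metric must depend on the $b$-value, and its means cannot be scale-equivariant. Second, for uniform designs, it inflates the mean of two nearby isotropic tensors at least as much as the power mean of order $27/2$, to second order. This order is sharp for the linear estimator.

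**AMS 2000 subject classifications:** Primary 62G08; secondary 62P10, 58E20.

**Keywords and phrases:** Tensor space, diffusion MRI, Karcher mean, swelling effect, intrinsic bias, Carleman estimate.

## 1. Introduction

Diffusion tensor imaging (DTI) describes the diffusion of water at each voxel by a $3\times3$ positive definite matrix, estimated from noisy diffusion weighted signals. A standard way to reduce the noise is to replace each estimate by a weighted Karcher mean of its neighbors, which requires a metric on the space of tensors. The Euclidean metric has been criticized for its *swelling effect*: the determinant of a mean may exceed all the determinants being averaged. The affine-invariant and log-Euclidean metrics are free of this effect (Pennec et al., 2006; Arsigny et al., 2006).

Sensor noise favors the opposite choice. Carmichael et al. (2013) expanded the bias of these three smoothers in the noise level $\sigma$. They found that, in a homogeneous neighborhood, the Euclidean smoother tends to have the smallest bias. With the linear regression estimator it has no bias of order $\sigma^2$ in the limit of large neighborhoods, while the other two do. Pasternak et al. (2010, 2012) reached a similar conclusion from simulations. They argued further that noise shrinks tensors, so that a suitable metric ought to allow swelling. These studies compare a few given metrics. To our knowledge, it has not been determined whether the conflict between swelling and bias persists over all Riemannian metrics.

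In this paper we show that it does not, provided the metric may be adapted to the acquisition. Our main result applies to any regular voxelwise estimator, any compact set of true tensors and any sufficiently small noise level. It gives a metric whose Karcher means are unique and never swell, and under which the estimator is *exactly* unbiased on that set. The resulting smoother is consistent in homogeneous neighborhoods at a fixed noise level. For the linear estimator, a second construction removes the $\sigma^2$ bias while excluding both swelling and shrinking. We also show that the conflict is real under restrictions that are usually taken for granted. For the two regression estimators, no scale-equivariant metric is both free of swelling and free of $\sigma^2$ bias at all tensors. For uniform designs, we determine a lower bound, sharp for the linear estimator, on how much a metric with both properties must inflate the mean of two nearby isotropic tensors.

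Unbiasedness with respect to a given metric was studied by Oller and Corcuera (1995). Bias is ordinarily removed by changing the estimator, the score or the prior (Firth, 1993; Yano, 2026). Here the estimator is fixed and the metric is the unknown. To order $\sigma^2$, the requirement is that the identity map be harmonic, a condition on metrics studied by Chen and Nagano (1984). Our task is to satisfy it while controlling the level sets of the determinant. We use a Carleman estimate (Hörmander, 1963) for this, and we pass to exact unbiasedness with the barycentric iteration of Jost (1994) and Sturm (2001).

Section 2 reviews tensor estimation, and Section 3 describes the bias of a smoother under an arbitrary metric. The results are stated in Section 4 and discussed in Section 5. Proofs are in the Appendix.

## 2. Tensor estimation

*Measurements and noise model*

Let $\mathcal S$ be the space of symmetric $3\times3$ matrices and $\mathcal P\subset\mathcal S$ the positive definite cone. We use linear coordinates $D^1,\dots,D^6$ and sum over repeated coordinate indices. A *design* is a finite list $\mathcal Q$ of unit vectors, with repetitions allowed, such that the matrices $qq^T$ span $\mathcal S$. Let $m$ be the number of distinct directions, up to sign. With known baseline intensity normalized to one, the signals at $b$-value $b>0$ are

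$$S_q(D)=\exp(-b\,q^TDq),\qquad \hat S_q=|S_q(D)+\sigma\varepsilon_q|,\qquad q\in\mathcal Q. \tag{1}$$

The real and imaginary parts of the $\varepsilon_q$ are independent standard normal variables.

*Tensor estimators*

Put $M(V)=\sum_q(q^TVq)\,qq^T$ and $v_q=M^{-1}(qq^T)$, so that

$$V=\sum_q(q^TVq)\,v_q,\qquad V\in\mathcal S. \tag{2}$$

The linear and nonlinear regression estimators are

$$\hat D_{LS}=-b^{-1}\sum_q(\log\hat S_q)\,v_q,\qquad \hat D_{NL}=\arg\min_{D\in\mathcal S}\sum_q(\hat S_q-S_q(D))^2 .$$

They coincide if $|\mathcal Q|=6$. Neither need be positive definite, so a safeguard is required before smoothing.

**Definition 2.1.** An estimator $\hat D=T(\hat S)$ is *regular* on a compact set $K\subset\mathcal P$ if $T$ is a measurable map into a compact subset of $\mathcal P$, is smooth near $S(K)$, and satisfies $T(S(D))=D$ for $D$ near $K$. The map $T$ does not depend on $\sigma$.

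Both regression estimators become regular on $K$ if we reset them to $I$ whenever they fall outside a fixed compact neighborhood of $K$ in $\mathcal P$. We do so throughout.

*Asymptotic expansions*

For smooth $f$, the function $z\mapsto f(T(|S(D)+z|))$ is bounded, and is smooth near $0$. Odd Gaussian moments vanish, so Taylor's formula gives an expansion of $\mathbb E_Df(\hat D)$ in powers of $\sigma^2$ to any order. The coefficient of $\sigma^{2k}$ is a differential operator of order at most $2k$ applied to $f$. The expansion is uniform for $D$ near $K$, and over compact smooth families of functions $f$. It begins

$$\mathbb E_Df(\hat D)=f(D)+\tfrac12\sigma^2Lf(D)+O(\sigma^4),\qquad L=\Sigma^{ij}\partial_i\partial_j+2\mu^i\partial_i . \tag{3}$$

Here $\sigma^2\Sigma$ and $\sigma^2\mu$ are the leading terms of the covariance and the Euclidean bias. The matrix $\Sigma=dT\,dT^T$ is positive definite, because $T\circ S$ is the identity. For covectors we write $\langle\xi,\eta\rangle=\Sigma^{ij}\xi_i\eta_j$, $|\xi|^2=\langle\xi,\xi\rangle$ and $\xi^2=\xi\otimes\xi$.

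Propositions 2.1 and 2.2 of Carmichael et al. (2013) give

$$\hat D_{LS}:\qquad \Sigma=b^{-2}\sum_qS_q^{-2}\,v_q\otimes v_q,\qquad \mu=0, \tag{4}$$

$$\hat D_{NL}:\qquad \Sigma^{-1}=\sum_q dS_q^2,\qquad 2\Sigma^{-1}\mu=\sum_q(1-h_q)\,d\log S_q . \tag{5}$$

The leverages $h_q=|dS_q|^2$ lie in $[0,1]$ and sum to $6$.

## 3. Kernel smoothing in tensor space

A *metric* is a Riemannian metric $g$ on $\mathcal P$ of class at least $C^6$. We denote its distance by $d$, its Riemannian logarithm by $\operatorname{Log}$, and its Christoffel symbols in linear coordinates by $\Gamma_D(\cdot,\cdot)$. A *Hadamard metric* is complete and has nonpositive sectional curvature.

Given positive weights $\omega_i$ summing to one, a *Karcher mean* $\bar D$ of $D_1,\dots,D_n$ is a minimizer of $\sum_i\omega_id^2(\cdot,D_i)$ (Karcher, 1977). For a Hadamard metric it exists and is unique. We call $g$

- *swelling-free* if $\det\bar D\le\max_i\det D_i$ for all tensors, weights and Karcher means;
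- *determinant-bracketing* if, in addition, always $\det\bar D\ge\min_i\det D_i$;
- *scale-equivariant* if multiplying every $D_i$ by $t>0$ multiplies the Karcher means by $t$.

The Euclidean, log-Euclidean and affine-invariant metrics are scale-equivariant, and the last two are determinant-bracketing.

In a large homogeneous neighborhood with true tensor $D$, the smoother estimates a *population mean*, that is, a minimizer of $\mathbb E_Dd^2(\cdot,\hat D)$. We say that $g$ is *exactly unbiased* at $D$ if $D$ is the unique population mean.

**Proposition 3.1.** *Let $\hat D$ be regular on $K$ and let $g$ be a fixed metric. For small $\sigma$, population means exist and equal $D+\sigma^2B_g(D)+O(\sigma^4)$, uniformly in $D\in K$, where*

$$B_g(D)=\mu(D)+\tfrac12\Sigma^{ij}(D)\,\Gamma_D(\partial_i,\partial_j). \tag{6}$$

We call $g$ *second-order unbiased* at $D$ if $B_g(D)=0$. By (4), the Euclidean metric has this property for $\hat D_{LS}$. The next result gives a counterpart for $\hat D_{NL}$, without regard to swelling.

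**Proposition 3.2.** *For $\hat D_{NL}$ and any design, the metric $\big(\prod_qS_q\big)^{1/2}\sum_qdS_q^2$ is second-order unbiased at every $D\in\mathcal P$.*

## 4. Swelling and bias under general geometries

### 4.1. Unbiased geometries without swelling

In this subsection the design and the $b$-value are fixed.

**Theorem 4.1.** *Let $K\subset\mathcal P$ be compact and let $\hat D$ be regular on $K$. There exist $\sigma_0>0$ and smooth, swelling-free Hadamard metrics $g_\sigma$ on $\mathcal P$, $0\le\sigma<\sigma_0$, with the following properties.*

*(a) The metric $g_0$ is second-order unbiased on $K$.*

*(b) For $0<\sigma<\sigma_0$, the metric $g_\sigma$ is exactly unbiased on $K$ at noise level $\sigma$.*

*(c) The metrics agree outside a fixed compact set, and $g_\sigma\to g_0$ in $C^1$ as $\sigma\to0$.*

The absence of swelling holds for all inputs in $\mathcal P$, whether or not they lie in $K$. If $\sigma$ is unknown, $g_0$ leaves a bias of order $\sigma^4$. If it is known, $g_\sigma$ leaves none.

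**Corollary 4.1.** *Let $0<\sigma<\sigma_0$, and let $\hat D_1,\dots,\hat D_n$ be independent estimates of the same $D\in K$. Under $g_\sigma$, their Karcher mean with nonrandom weights satisfies*

$$\mathbb E\,d^2(\bar D,D)\le\Big(\sum_i\omega_i^2\Big)\,\mathbb E\,d^2(\hat D_1,D).$$

Theorem 4.1 does not exclude means whose determinant is smaller than those of all the inputs. The next theorem does, for estimators without Euclidean bias of order $\sigma^2$.

**Theorem 4.2.** *Let $\hat D$ be regular on a compact set $K$, with $\mu=0$ near $K$; this holds for $\hat D_{LS}$. For every $k\ge6$ there is a complete, determinant-bracketing metric of class $C^k$ on $\mathcal P$ that is second-order unbiased on $K$.*

**Remark 4.1.** For $\hat D_{LS}$, bracketing cannot be strengthened to $\det\bar D\le\prod_i(\det D_i)^{\omega_i}$. That inequality makes $u=\log\det$ geodesically convex. At a point where $B_g=0$, identity (8) below then gives $Lu\ge0$. But $Lu<0$, since $\mu=0$ and $u$ is strictly concave on $\mathcal P$. This is the sense in which the shrinkage argument of Pasternak et al. (2012) is valid for every metric.

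### 4.2. Dependence on the $b$-value

The preceding metrics are adapted to one $b$-value. We now show that some such adaptation is necessary.

**Theorem 4.3.** *For every design there is a tensor $D_*\in\mathcal P$, depending only on the design, such that the following hold.*

*(a) For $\hat D_{LS}$, a metric that is second-order unbiased on a neighborhood of $D_*$ at $m$ distinct $b$-values is not swelling-free. If $m=6$, two distinct $b$-values suffice for this conclusion.*

*(b) For $\hat D_{NL}$ with $|\mathcal Q|>6$, no metric is second-order unbiased at an isotropic tensor at two distinct $b$-values.*

By Theorem 4.1, the number two cannot be lowered in either part. The case $m=6$ includes the design of the brain scans analyzed by Carmichael et al. (2013).

**Corollary 4.2.** *For either regression estimator, any design and any fixed $b$, no metric is simultaneously scale-equivariant, swelling-free, and second-order unbiased on a neighborhood of $\{I,D_*\}$.*

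For $\hat D_{LS}$ on a compact set, any two of these three properties can be achieved. The Euclidean metric lacks only the second, the affine-invariant metric only the third, and the metrics of Section 4.1 have the second and third.

### 4.3. Effect on tensors of different sizes

Call the design *uniform* if its fourth moments are those of the uniform distribution on the sphere, that is, if $M(V)=\frac{|\mathcal Q|}{15}(2V+(\operatorname{tr}V)I)$. The six axes of an icosahedron are an example.

**Theorem 4.4.** *Consider a uniform design and either regression estimator. Let $g$ be swelling-free and second-order unbiased at $cI$. As $s\to0$, the equally weighted Karcher mean of $(c-s)I$ and $(c+s)I$ satisfies*

$$(\det\bar D)^{1/3}\ge c+\frac{25}{4}\,\frac{s^2}{c}+o(s^2).$$

*For $\hat D_{LS}$, equality holds if $g$ is determinant-bracketing, and so the constant is attained.*

The power mean of order $p$ of $c\pm s$ is $c+(p-1)s^2/(2c)+o(s^2)$. The bound thus corresponds to $p=27/2$, compared with $p=1$ for the Euclidean metric and $p=0$ for the log-Euclidean and affine-invariant metrics.

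## 5. Discussion

The results separate two effects that are combined in the familiar metrics. Noise in directions that preserve the determinant to first order lowers it to second order. The Euclidean mean recovers this loss by swelling. A swelling-free mean must recover it instead from the variation in determinant among its inputs, by favoring the larger ones. Theorem 4.1 shows that this can be done exactly, and Theorem 4.4 measures how strong the preference must be. Theorem 4.3 explains why the usual metrics do not achieve it: they ignore the $b$-value, while the shape of the noise covariance depends on it.

Theorems 4.1 and 4.2 are existence results, and we have not implemented the metrics. In view of Theorem 4.4, we do not expect them to be advantageous where diffusivity varies within a neighborhood. We do not claim uniqueness of Karcher means for widely separated inputs in Theorem 4.2. We also do not know whether $K$ can be replaced by all of $\mathcal P$, whether Theorem 4.2 extends to $\hat D_{NL}$ or to exact unbiasedness, or whether two $b$-values suffice in Theorem 4.3(a) for every design.

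## 6. Appendix

Throughout, $u=\log\det D$, and $\operatorname{Hess}$ is the Riemannian Hessian. In linear coordinates,

$$\operatorname{Hess}u(V,V)=-\operatorname{tr}\big((D^{-1}V)^2\big)-du(\Gamma_D(V,V)). \tag{7}$$

At a point where $B_g=0$, definition (6) gives

$$Lu=\Sigma^{ij}\operatorname{Hess}u(\partial_i,\partial_j). \tag{8}$$

### 6.1. Proofs of Proposition 3.1 and Proposition 3.2

*Proof of Proposition 3.1*

We have $\operatorname{Log}_D(D+V)=V+\frac12\Gamma_D(V,V)+O(\|V\|^3)$. Let $\Phi=\mathbb E_Dd^2(\cdot,\hat D)$, so that $\Phi(D)=O(\sigma^2)$. By the triangle inequality, $\Phi(z)\le\Phi(D)$ implies $d(z,D)\le2\Phi(D)^{1/2}$. Hence minimizers exist and lie within $O(\sigma)$ of $D$.

Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ is the contribution of the event that $\hat D$ lies in a fixed small convex ball about $D$. The complementary event has probability $O(e^{-c/\sigma^2})$, which also bounds the Lipschitz constant of $\Phi_2$ near $D$. By (3), $\operatorname{grad}\Phi_1(D)=-2\sigma^2B_g(D)+O(\sigma^4)$. Within $O(\sigma)$ of $D$ we have $\operatorname{Hess}\Phi_1=2g+O(\sigma^2)$.

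At a minimizer $z$, the gradient of $\Phi_1$ is bounded by the Lipschitz constant of $\Phi_2$. Integrating the Hessian along the geodesic from $D$ to $z$ gives $\operatorname{Log}_Dz=\sigma^2B_g(D)+O(\sigma^4)$, and the claim follows. $\square$

*A linear equation for the metric*

For a symmetric two-tensor $\gamma$, define the covector

$$(\mathcal A\gamma)_l=\Sigma^{ij}\big(\partial_i\gamma_{jl}-\tfrac12\partial_l\gamma_{ij}\big)+2\mu^j\gamma_{jl}.$$

For a metric, $\mathcal Ag=2g(B_g,\cdot)$. Second-order unbiasedness is therefore the *linear* equation $\mathcal Ag=0$. Put $A_\xi\gamma=\gamma(\Sigma\xi,\cdot)-\frac12\operatorname{tr}(\Sigma\gamma)\,\xi$. Direct differentiation gives

$$\mathcal A(e^\psi\gamma)=e^\psi(\mathcal A\gamma+A_{d\psi}\gamma),\qquad \mathcal A(df^2)=(Lf)\,df . \tag{9}$$

Since the dimension is six,

$$A_\xi\Sigma^{-1}=-2\xi,\qquad A_\xi(\xi\otimes\eta+\eta\otimes\xi)=|\xi|^2\eta . \tag{10}$$

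Finally, if $\kappa_{ij}=\partial_i\alpha_j+\partial_j\alpha_i$ for a one-form $\alpha$, then

$$(\mathcal A\kappa)_l=\Sigma^{ij}\partial_i\partial_j\alpha_l+2\mu^j(\partial_j\alpha_l+\partial_l\alpha_j). \tag{11}$$

*Proof of Proposition 3.2*

As $\log S_q$ is linear, $LS_q=h_q/S_q+2\,dS_q(\mu)$. By (5) and (9),

$$\mathcal A\Sigma^{-1}=\sum_q(LS_q)\,dS_q=\sum_qh_q\,d\log S_q+2\Sigma^{-1}\mu=\sum_qd\log S_q .$$

With $\psi=\frac12\sum_q\log S_q$, (9) and (10) give $\mathcal A(e^\psi\Sigma^{-1})=0$. $\square$

### 6.2. Proofs of Theorem 4.1 and Corollary 4.1

We use standard facts about Hadamard metrics; see Sturm (2003). For a compactly supported probability measure $\nu$, the function $\frac12\int d^2(\cdot,x)\,d\nu(x)$ has Hessian at least $g$. Its minimizer $\operatorname{bar}\nu$ therefore satisfies

$$d(z,\operatorname{bar}\nu)\le\Big\|\int\operatorname{Log}_zx\,d\nu(x)\Big\|_g\qquad\text{for all }z. \tag{12}$$

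Moreover, for any coupling $(X,X')$ of $\nu$ and $\nu'$,

$$d(\operatorname{bar}\nu,\operatorname{bar}\nu')\le\mathbb E\,d(X,X'). \tag{13}$$

**Lemma 6.1.** *A Hadamard metric is swelling-free if $\operatorname{Hess}u$ is positive definite on $\ker du$ at every point.*

*Proof.* Along a nonconstant geodesic, every critical point of $u$ is a strict local minimum. Hence the closed sets $\{u\le c\}$ are geodesically convex. The nearest-point projection onto such a set moves any outside point strictly closer to every point of the set. A Karcher mean of points of the set must therefore lie in it. $\square$

Let $\Omega$ be a relatively compact open neighborhood of $K$ such that $\Sigma$ and $\mu$ are smooth near $\bar\Omega$. Since $du\neq0$, we may use the following Carleman estimate (Hörmander, 1963, Chapter VIII; see also Le Rousseau and Lebeau, 2012, Section 3). For every sufficiently large $\beta$, with $\varphi=e^{\beta u}$, there are $C$ and $\lambda_0$ such that

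$$\lambda^3\|e^{\lambda\varphi}v\|_{L^2}^2+\lambda\|e^{\lambda\varphi}\partial v\|_{L^2}^2\le C\|e^{\lambda\varphi}\Sigma^{ij}\partial_i\partial_jv\|_{L^2}^2 \tag{14}$$

for all $v\in C_c^\infty(\Omega)$ and $\lambda\ge\lambda_0$.

**Lemma 6.2.** *Fix such a $\beta$ and an open set $\Omega'\Subset\Omega$. Let $P$ be a linear system with scalar principal part $\Sigma^{ij}\partial_i\partial_j$ and coefficients smooth near $\bar\Omega$. For large $\lambda$ and any $f$ smooth near $\bar\Omega$, there is $w\in C^\infty(\Omega)$ with*

$$P(e^{\lambda\varphi}w)=e^{\lambda\varphi}f,\qquad \|w\|_{C^3(\Omega')}\le C\lambda^{14}\|f\|_{H^5(\Omega)}.$$

*Proof.* Apply (14) componentwise and absorb the lower order terms. This gives $\|e^{\lambda\varphi}v\|_{L^2}\le\|e^{\lambda\varphi}P^*v\|_{L^2}$ for large $\lambda$. The functional $e^{\lambda\varphi}P^*v\mapsto\int v\cdot e^{\lambda\varphi}f$ thus has norm at most $\|f\|_{L^2}$. The Hahn–Banach and Riesz theorems give a weak solution with $\|w\|_{L^2}\le\|f\|_{L^2}$, which is smooth by ellipticity.

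The equation has the form $\Sigma^{ij}\partial_i\partial_jw=f+R_\lambda w$, where $R_\lambda$ has order one and coefficients that are $O(\lambda^2)$ in every $C^s$ norm. On nested domains between $\Omega$ and $\Omega'$, interior estimates give

$$\|w\|_{H^{s+1}}\le C\big(\|f\|_{H^{s-1}}+\lambda^2\|w\|_{H^s}\big),\qquad s=0,\dots,6.$$

The result follows because $H^7$ embeds locally in $C^3$ in dimension six. $\square$

In particular, such a system has a smooth solution on $\Omega$ for every right-hand side smooth near $\bar\Omega$. The same holds for smaller domains.

*Step 1: rapidly growing solutions of $\mathcal Ag=0$*

Near $\bar\Omega$ define the positive definite tensor

$$\gamma_0=\Sigma^{-1}+4\,du^2/|du|^2 .$$

It does not depend on $\beta$. As $d\varphi$ is a positive multiple of $du$, (10) gives $A_{d\varphi}\gamma_0=0$. By the second identity in (10), we can choose smooth tensors $\gamma_1,\dots,\gamma_{16}$ successively so that $A_{d\varphi}\gamma_{j+1}=-\mathcal A\gamma_j$. Then (9) gives

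$$\mathcal A\Big(e^{\lambda\varphi}\sum_{j=0}^{16}\lambda^{-j}\gamma_j\Big)=\lambda^{-16}e^{\lambda\varphi}\mathcal A\gamma_{16}.$$

Fix an open set $\Omega'$ with $K\subset\Omega'\Subset\Omega$. By (11) and Lemma 6.2, the right side is cancelled by adding a tensor $\kappa_{ij}=\partial_i\alpha_j+\partial_j\alpha_i$, where $\alpha=e^{\lambda\varphi}w$ and $\|w\|_{C^3(\Omega')}=O(\lambda^{-2})$. Then $\|e^{-\lambda\varphi}\kappa\|_{C^2(\Omega')}=O(\lambda^{-1})$. For each fixed large $\beta$ we have thus found smooth tensors $\rho_\lambda$ with

$$\mathcal A\big(e^{\lambda\varphi}(\gamma_0+\rho_\lambda)\big)=0,\qquad \|\rho_\lambda\|_{C^2(\Omega')}=O(\lambda^{-1}). \tag{15}$$

*Step 2: curvature and convexity*

Take $\zeta\in C_c^\infty(\Omega')$ with values in $[0,1]$ and equal to $1$ near $K$. Let $g_{\mathit{Aff}}$ be the affine-invariant metric. It is a Hadamard metric for which $\operatorname{Hess}u=0$. Define

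$$\gamma_\infty=\zeta\gamma_0+(1-\zeta)g_{\mathit{Aff}},\qquad \gamma=\gamma_\infty+\zeta\rho_\lambda,\qquad g_0=e^{\lambda\varphi}\gamma .$$

For large $\lambda$, $\gamma$ is a metric. It is complete, since it equals $g_{\mathit{Aff}}$ outside a compact set. As $g_0\ge\gamma$, the metric $g_0$ is complete as well. By (15), $B_{g_0}=0$ near $K$.

Write $g_0=e^{2f(u)}\gamma$ with $f(u)=\frac\lambda2e^{\beta u}$, so that $f''=\beta f'$. Let $e_1,e_2$ be $\gamma$-orthonormal, and put

$$N=\|du\|_\gamma^2,\qquad a=(e_1u)^2+(e_2u)^2\in[0,N],\qquad H=\operatorname{Hess}_\gamma u(e_1,e_1)+\operatorname{Hess}_\gamma u(e_2,e_2).$$

The formulas for a conformal change give, for the plane spanned by $e_1,e_2$,

$$e^{2f}\sec_{g_0}=\sec_\gamma-f'\big[H+\beta a+f'(N-a)\big], \tag{16}$$

and

$$\operatorname{Hess}_{g_0}u=\operatorname{Hess}_\gamma u+f'N\gamma\qquad\text{on }\ker du. \tag{17}$$

Outside $\operatorname{supp}\zeta$, (16) is nonpositive and (17) is positive definite. On $\operatorname{supp}\zeta$ there is a constant $C_0\ge1$, valid for all $\gamma$ in a fixed $C^2$-neighborhood of $\gamma_\infty$, such that

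$$|\sec_\gamma|\le C_0,\qquad 2\|\operatorname{Hess}_\gamma u\|_\gamma\le C_0,\qquad N\ge1/C_0 .$$

This constant does not depend on $\beta$ or $\lambda$. First fix $\beta\ge C_0(C_0+1)$ large enough for (14). Then fix $\lambda$ so large that $\gamma$ lies in that neighborhood and $f'\ge\beta$ on $\operatorname{supp}\zeta$.

The bracket in (16) is now at least $\beta N-C_0\ge1$, so (16) is at most $C_0-f'<0$. The form (17) is at least $(f'/C_0-C_0)\gamma>0$. Thus $g_0$ is a Hadamard metric satisfying the hypothesis of Lemma 6.1. This proves (a).

*Step 3: removing the bias to high order*

In Steps 3 and 4, $d$, $\operatorname{Log}$, $\Gamma$ and $\operatorname{bar}$ refer to $g_0$. We seek a diffeomorphism $F$ of $\mathcal P$, close to the identity, such that

$$R[F](D):=\mathbb E_D\operatorname{Log}_{F(D)}F(\hat D)=0,\qquad D\in K.$$

Consider $F^a=\mathrm{id}+\sum_{j=1}^4\sigma^{2j}X_j$, with $X_j\in C_c^\infty(\mathcal P;\mathcal S)$ independent of $\sigma$. The expansion of Section 2 gives, near $K$,

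$$R[F^a]=\sum_{k=1}^5\sigma^{2k}Q_k[F^a]+O(\sigma^{12}).$$

Here $Q_k[F](D)$ is a smooth function of $D$ and the $2k$-jet of $F$ at $D$, and

$$2Q_1[F]=LF+\Sigma^{ij}\Gamma_F(\partial_iF,\partial_jF).$$

We have $Q_1[\mathrm{id}]=B_{g_0}=0$ near $K$. The linearization $J$ of $2Q_1$ at the identity has scalar principal part $\Sigma^{ij}\partial_i\partial_j$. For $j=1,\dots,4$, the coefficient of $\sigma^{2j+2}$ in $R[F^a]$ is $\frac12JX_j$ plus a smooth term determined by $X_1,\dots,X_{j-1}$.

Using Lemma 6.2, we make these coefficients vanish in turn on shrinking neighborhoods of $K$, cutting off each solution outside the next neighborhood. As a result, $R[F^a]=O(\sigma^{12})$ uniformly on a neighborhood $U$ of $K$.

*Step 4: removing the bias exactly*

Take $\chi\in C_c^\infty(U)$ with values in $[0,1]$ and equal to $1$ on $K$, and let $Z=\operatorname{supp}\chi$. Let $\mathcal F$ be the set of continuous maps $\mathcal P\to\mathcal P$ that equal $F^a$ outside $Z$. For $F\in\mathcal F$ define

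$$(\mathcal TF)(D)=\operatorname{bar}\Big(\chi(D)\operatorname{Law}_D\big(F(\hat D)\big)+(1-\chi(D))\,\delta_{F^a(D)}\Big).$$

The law of $\hat D$ is continuous in $D$ in total variation, so (13) shows that $\mathcal TF\in\mathcal F$.

Let $W=C_1-\exp(\tau D^1)$. Choose $\tau$ so large that $LW<0$ on $Z$, and then $C_1$ so large that $W\ge1$ on $Z$ and on the range of $T$. By (3), there is $c>0$ such that, for small $\sigma$,

$$\mathbb E_DW(\hat D)\le(1-c\sigma^2)W(D),\qquad D\in Z.$$

Give $\mathcal F$ the complete metric $\varrho(F,F')=\sup_Zd(F,F')/W$. By (13),

$$d(\mathcal TF(D),\mathcal TF'(D))\le\chi(D)\,\mathbb E_Dd(F(\hat D),F'(\hat D))\le(1-c\sigma^2)\,\varrho(F,F')\,W(D)$$

on $Z$. So $\mathcal T$ is a contraction. By (12) and Step 3, $\varrho(\mathcal TF^a,F^a)=O(\sigma^{12})$. The fixed point $F$ therefore satisfies

$$\|F-F^a\|_{C^0}=O(\sigma^{10}). \tag{18}$$

To estimate derivatives, note that $F(D)$ is the unique zero $z$ of

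$$G(z,D)=\chi(D)\,\mathbb E_D\operatorname{Log}_zF(\hat D)+(1-\chi(D))\operatorname{Log}_zF^a(D).$$

In the expectation, $D$ enters only through the density of the complex Gaussian signals in (1), and $F(\hat D)$ stays in a fixed compact set. Thus $G$ is smooth, and on compact sets $\partial_z^i\partial_D^jG=O(\sigma^{-j})$. At a zero, $-\partial_zG$ is the Hessian operator mentioned before (12), so its inverse is uniformly bounded. The implicit function theorem shows that $F$ is smooth and that $\|F-F^a\|_{C^3}=O(\sigma^{-3})$. Interpolating with (18),

$$\|F-F^a\|_{C^2}\le C\|F-F^a\|_{C^0}^{1/3}\|F-F^a\|_{C^3}^{2/3}=O(\sigma^{4/3}).$$

Hence $F-\mathrm{id}$ is supported in a fixed compact subset of $\mathcal P$ and tends to zero in $C^2$. For small $\sigma$, $F$ is a diffeomorphism of $\mathcal P$, and we set $g_\sigma=F^*g_0$. This metric satisfies (c), and it is Hadamard because it is isometric to $g_0$. The hypothesis of Lemma 6.1 persists under $C^1$-small changes on a fixed compact set, so $g_\sigma$ is swelling-free.

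For $D\in K$, the fixed point equation says that $F(D)$ is the $g_0$-mean of $F(\hat D)$. Equivalently, $D$ is the $g_\sigma$-mean of $\hat D$. This proves (b). $\square$

*Proof of Corollary 4.1*

Under $g_\sigma$, the vectors $\operatorname{Log}_D\hat D_i$ are independent and have mean zero, by Theorem 4.1(b). By (12), $d(\bar D,D)\le\|\sum_i\omega_i\operatorname{Log}_D\hat D_i\|_{g_\sigma}$. Square and take expectations. $\square$

### 6.3. Proof of Theorem 4.2

Extend $\Sigma$ from a neighborhood of $K$ to a smooth positive definite field on $\mathcal P$, and take $\mu=0$ everywhere. Let $y=(y^1,\dots,y^5)$ be linear coordinates for the trace-free part of $D$. Then $Ly=0$. On each line $D+tI$ in $\mathcal P$, the function $u$ increases from $-\infty$ to $\infty$ with positive derivative. Hence $(u,y)$ identifies $\mathcal P$ with $\mathbb R^6$, and we work in these coordinates.

*The equations*

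We look for a metric of the form

$$g=\epsilon\,e^n\,du^2+\sum_{a=1}^5(d\pi^a)^2,\qquad \pi=y+p, \tag{19}$$

where $\epsilon>0$, $n$ is a function and $p$ is a small $\mathbb R^5$-valued function. Let $E_0,E_1,\dots,E_5$ be the frame dual to $du,d\pi^1,\dots,d\pi^5$. By (9),

$$\mathcal Ag=\sum_a(Lp^a)\,d\pi^a+\epsilon e^n\Big[\big(Lu+\langle dn,du\rangle\big)du-\tfrac12|du|^2\,dn\Big].$$

Thus $\mathcal Ag=0$ wherever

$$\Big(\frac{2\Sigma\,du}{|du|^2}-E_0\Big)n=-\frac{2Lu}{|du|^2},\qquad Lp^a=\frac\epsilon2|du|^2E_a(e^n),\quad a=1,\dots,5. \tag{20}$$

*Solution near $K$*

Let $O$ be an open ball containing $K$, and take $\chi\in C_c^\infty(O)$ equal to $1$ near $K$. Let $\mathcal C$ be the set of $p$ supported in $\operatorname{supp}\chi$ with $\|p\|_{C^{k+1,1/2}}\le\delta$. Fix $\delta$ so small that the derivative of each such $p$ has norm at most $1/2$. Then $(u,\pi)$ is a diffeomorphism of $\mathbb R^6$ for every $p\in\mathcal C$.

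For $p\in\mathcal C$ define the vector field

$$Y=(1-\chi)\partial_u+\chi\Big(\frac{2\Sigma\,du}{|du|^2}-E_0\Big).$$

It satisfies $Yu=1$ and is bounded in $C^{k,1/2}$, uniformly in $p$. Each of its integral curves is complete and meets $\{u=0\}$ exactly once. Integration along these curves gives a unique solution of

$$Yn=-2\chi\,Lu/|du|^2,\qquad n=0\ \text{ on }\{u=0\}.$$

The function $n$ is bounded on $\mathbb R^6$, because the right side has compact support. By the regularity of flows, it is also bounded in $C^{k,1/2}(\bar O)$, uniformly in $p$.

Let $\Psi(p)^a=\chi\theta^a$, where $L\theta^a=\frac\epsilon2|du|^2E_a(e^n)$ in $O$ and $\theta^a=0$ on $\partial O$. The Schauder estimates (Gilbarg and Trudinger, 2001, Chapter 6) give $\|\Psi(p)\|_{C^{k+1,1/2}}\le C\epsilon$. So $\Psi$ maps $\mathcal C$ into itself for small $\epsilon$.

The set $\mathcal C$ is convex, and compact in $C^{k+1}$. If $p_j\to p$ in that topology, the corresponding functions $n_j$ converge in $C^1(\bar O)$. The maximum principle gives $\Psi(p_j)\to\Psi(p)$ uniformly, and compactness upgrades this to convergence in $C^{k+1}$. Schauder's fixed point theorem now yields $p=\Psi(p)$. Both equations (20) hold where $\chi\equiv1$, so $g$ is second-order unbiased on $K$. The metric (19) is of class $C^k$, and it is complete because $n$ is bounded.

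*Bracketing*

Let $c=\max_iu(D_i)$ and suppose that $u(z)>c$. The map $(u,\pi)\mapsto(\min(u,c),\pi)$ fixes every $D_i$. It leaves the speed of a curve unchanged almost everywhere on $\{u\le c\}$, and removes the first term of (19) on $\{u>c\}$. It therefore strictly shortens each minimizing geodesic from $z$ to a $D_i$, so $z$ is not a Karcher mean. The lower bound is proved in the same way. $\square$

### 6.4. Proofs of Theorem 4.3, Corollary 4.2 and Theorem 4.4

For small $s$, the equally weighted Karcher mean of $D\pm sV$ is the midpoint of the short geodesic joining them. The geodesic equation gives

$$\bar D=D+\tfrac12s^2\,\Gamma_D(V,V)+o(s^2). \tag{21}$$

If $du(V)=0$, then (7) and (21) give $u(\bar D)-u(D\pm sV)=-\frac12s^2\operatorname{Hess}u(V,V)+o(s^2)$. This proves the following.

**Lemma 6.3.** *For a swelling-free metric, $\operatorname{Hess}u\ge0$ on $\ker du$. For a determinant-bracketing metric, $\operatorname{Hess}u=0$ on $\ker du$.*

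*Proof of Theorem 4.3*

We first show that some $v_q$ is indefinite. Since $M$ is positive definite, $q^Tv_qq>0$. If no $v_q$ were indefinite, all would be positive semidefinite. Choose a vector $e$ orthogonal to no $q$. By (2), $ee^T=\sum_q(q^Te)^2v_q$, which forces every $v_q$ to be a multiple of $ee^T$. This is impossible, because the $v_q$ span $\mathcal S$.

Fix an indefinite $v=v_{q_0}$. The line $I+tv$ meets $\mathcal P$ in a bounded interval, and the determinant vanishes at both ends. Let $D_*$ maximize the determinant on this interval, so that $du(v)=0$ at $D_*$.

(a) By (7) and Lemma 6.3, it suffices to prove that $\Gamma_{D_*}(v,v)=0$. By (4) and (6),

$$2b^2B_g(D)=\sum_qe^{2b\,q^TDq}\,\Gamma_D(v_q,v_q). \tag{22}$$

For a dense set of $D$, the $m$ directions give distinct values of $q^TDq$. A nontrivial real exponential sum with $m$ terms has at most $m-1$ real zeros. So if (22) vanishes at $m$ values of $b$, then $\Gamma_D(v,v)=0$ for all such $D$ near $D_*$. By continuity, the same holds at $D_*$.

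Now let $m=6$, and let $r$ be the multiplicity of the direction $q_0$. Identity (2) shows that $q^Tvq=1/r$ for $q=\pm q_0$, and that $q^Tvq=0$ for the other directions. At $D=I+tv$, the right side of (22), divided by $e^{2b}$, is $re^{2bt/r}\Gamma_D(v,v)$ plus a term independent of $b$. If it vanishes at two values of $b$ and $t\ne0$, then $\Gamma_D(v,v)=0$. Continuity along the line again gives $\Gamma_{D_*}(v,v)=0$.

(b) At $D=cI$, the leverages $h_q=q^Tv_qq$ do not depend on $b$, and (5) gives

$$\Sigma=\frac{e^{2bc}}{b^2}\sum_qv_q\otimes v_q,\qquad \mu=-\frac{e^{2bc}}{2b}\sum_q(1-h_q)v_q . \tag{23}$$

Hence $B_g(cI)=0$ if and only if $\sum_q\Gamma_{cI}(v_q,v_q)=b\sum_q(1-h_q)v_q$. The last sum is nonzero, since its image under $M$ has trace $|\mathcal Q|-6$. The equation therefore holds for at most one $b$. $\square$

*Proof of Corollary 4.2*

Scale-equivariance and (21) imply $\Gamma_{tD}=t^{-1}\Gamma_D$. Indicate the $b$-value by a superscript. By (4) and (5), both estimators satisfy $\Sigma^{(tb)}(D)=t^{-2}\Sigma^{(b)}(tD)$ and $\mu^{(tb)}(D)=t^{-1}\mu^{(b)}(tD)$. Therefore

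$$B_g^{(tb)}(D)=t^{-1}B_g^{(b)}(tD).$$

If $g$ is second-order unbiased near $\{I,D_*\}$ at one $b$-value, it is so on a smaller neighborhood for an interval of $b$-values. Theorem 4.3(a) applies to $\hat D_{LS}$, and to $\hat D_{NL}$ when $|\mathcal Q|=6$. Theorem 4.3(b) covers the remaining case. $\square$

*Proof of Theorem 4.4*

For a uniform design, $v_q$ is a fixed positive multiple of

$$\bar v_q=qq^T-\tfrac15I=\tfrac2{15}I+w_q,\qquad w_q=qq^T-\tfrac13I .$$

We have $\operatorname{tr}\bar v_q^2=18/25$, $\operatorname{tr}w_q=0$ and $\sum_qw_q=0$. By (4) and (23), at $cI$ both estimators have $\Sigma=C|\mathcal Q|^{-1}\sum_q\bar v_q\otimes\bar v_q$ for some $C>0$. They also have $\operatorname{tr}\mu\le0$, with equality for $\hat D_{LS}$. Thus $Lu\le-18C/(25c^2)$, and (8) becomes

$$\frac4{225}\operatorname{Hess}u(I,I)+\frac1{|\mathcal Q|}\sum_q\operatorname{Hess}u(w_q,w_q)\le-\frac{18}{25c^2}.$$

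At $cI$ the matrices $w_q$ lie in $\ker du$, so the sum is nonnegative by Lemma 6.3. Hence $\operatorname{Hess}u(I,I)\le-81/(2c^2)$, and (7) gives $du(\Gamma_{cI}(I,I))\ge75/(2c^2)$. By (21),

$$u(\bar D)\ge3\log c+\frac{75s^2}{4c^2}+o(s^2).$$

Dividing by three and exponentiating proves the bound. For $\hat D_{LS}$ and a determinant-bracketing metric, each inequality is an equality. Such a metric exists by Theorem 4.2 with $K=\{cI\}$. $\square$
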